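\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\TV}{d_{TV}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf C-MinHash:\\ When Does One Permutation Give Away the Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Circulant minwise hashing (C-MinHash) shuffles a subset of $[D]$ with one permutation, and produces $K$ hashes from the shifts of a second. \citet{LiLi21b} proposed to let a single permutation play both roles, and observed no loss of accuracy. We ask what this change reveals when the permutations are kept secret. With two permutations, as with classical MinHash, the distribution of the sketches does not depend on how the features are named, however many records are hashed.

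\vspace{0.1in}

\noindent We show that one permutation loses this property, and we determine when. For records with $f$ non-zeros, the critical number of sketches is, up to a factor $D^{o(1)}$,
\[
n^*=\frac1f\Big(\frac DK\Big)^{1+\frac{f-1}{K-1}}.
\]
Above it, the sketches of unknown random records suffice to build, in polynomial time, $D$ candidate decoders, one of which turns hashes back into features. A logarithmic number of known records singles out that decoder. Below it, for every database, the names of the features in any small group of records are statistically hidden. The results hold for polynomially many records, $K\geq3$, and $f,K\leq D^{\kappa}$ with any fixed $\kappa<1/2$.
\end{abstract}

\newpage

\section{Background}

We identify a binary vector in $D$ dimensions with its support $v\subseteq[D]$. We call $v$ a \emph{record} and its elements \emph{features}. The Jaccard similarity of two records is
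\[
J(v,w)=|v\cap w|\,/\,|v\cup w|.
\]
Minwise hashing (MinHash)~\citep{Broder97,BCFM98} replaces each record by a \emph{sketch} of $K$ hashes, computed from $K$ independent permutations, and estimates $J$ by the fraction of hashes that agree. C-MinHash-$(\sigma,\pi)$~\citep{LiLi21a} needs only an initial permutation $\sigma$ and the circulant shifts of a second permutation $\pi$, and it has a smaller variance; see also \citet{KHW26}. C-MinHash-$(\pi,\pi)$~\citep{LiLi21b,LiLi22} sets $\sigma=\pi$. In the reported experiments its accuracy cannot be told apart from that of two permutations.

\vspace{0.1in}

Sketches are also used as pseudonyms. In record linkage, for example, data owners hash their records under a shared secret key and hand the sketches to a third party~\citep{Smith17}. In this use the two permutations have different jobs. The shifted permutation is exposed a little in every sketch, while the initial permutation hides which feature is which. If they coincide, can the third party read the key off the sketches? How many sketches would that take?

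\vspace{0.1in}

In this paper, we answer both questions with an attack and a matching impossibility result. Known attacks on MinHash start from different information. \citet{TCKB23} assume that the attacker can evaluate the hash functions, and \citet{VCRS20} match the similarity graph of the sketches against that of a plaintext database. Our reconstruction uses the sketches alone. On the side of guarantees, the closest result we know comes from cryptography. With subtraction in place of XOR, the map $i\mapsto\pi(\pi(i)-k)$ is the first tweakable block cipher of \citet{LRW02}. Their bound shows that it behaves like $K$ independent permutations while the number $nfK$ of evaluations is $o(\sqrt D)$. We show that anonymity lasts much longer, until $nfK$ is about $D(D/K)^{(f-1)/(K-1)}$.

\vspace{0.1in}

The attack is a form of shotgun assembly. For $f=1$, a sketch is a run of $K$ consecutive entries of $\pi$, and the threshold $D/K$ is the coverage condition of \citet{LW88}, up to a logarithm. For $f>1$, a sketch is the entrywise minimum of $f$ such runs, and the masking of large entries changes the exponent. Our lower bound builds on two known ideas: rearrangements that preserve all observations~\citep{Ukkonen92,MR19}, and the second moment method for planting a well-spread random set~\citep{MNSZ22}. The additional difficulty here is that we need a rearrangement which gives a prescribed feature a prescribed new name.

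\section{Review of MinHash and C-MinHash}

Classical MinHash outputs $h_k(v)=\min_{i\in v}\pi_k(i)$ for independent uniform permutations $\pi_1,\dots,\pi_K$. Algorithm~\ref{alg:cmh} gives both circulant variants. Arguments of permutations, which we call \emph{positions}, are read modulo $D$. Their \emph{values} are compared as integers in $[D]$. The feature that attains the minimum is the \emph{winner} of the hash.

\begin{algorithm}[h]
\textbf{Input:} A non-empty record $v\subseteq[D]$; uniform permutations $\sigma,\pi$ of $[D]$, shared by all records. They are independent in C-MinHash-$(\sigma,\pi)$ and equal in C-MinHash-$(\pi,\pi)$.

\vspace{0.05in}
\textbf{Output:} The sketch $h_1(v),\dots,h_K(v)$.

\vspace{0.05in}
For $k=1$ to $K$

\hspace{0.2in}$h_k(v)\leftarrow\min_{i\in v}\pi(\sigma(i)-k)$

End For
\caption{C-MinHash}\label{alg:cmh}
\end{algorithm}

Any similarity sketch reveals something about how the records overlap. We therefore separate the overlap pattern from the names of the features. Below, $\TV$ is the total variation distance between the laws of two random variables.

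\begin{definition}\label{def:leak}
A \textbf{database} is a fixed list of non-empty sets $S_1,\dots,S_n\subseteq[D]$, whose elements are called \textbf{columns}. A uniform permutation $\tau$, independent of the key, gives column $u$ the \textbf{name} $\tau(u)$. Let $Y$ be the list of sketches of the records $\tau(S_1),\dots,\tau(S_n)$. The \textbf{leakage} on a set $U$ of columns is
\[
\mathcal L(U)=\TV\big((Y,\tau|_U),\,(Y,\tilde\tau|_U)\big),
\]
where $\tilde\tau$ is a fresh uniform permutation.
\end{definition}

\begin{proposition}\label{prop:two}
For MinHash and C-MinHash-$(\sigma,\pi)$, we have $\mathcal L([D])=0$ for every database.
\end{proposition}

Indeed, $Y$ is a function of $(\pi_1\tau,\dots,\pi_K\tau)$ in the first case and of $(\sigma\tau,\pi)$ in the second, and these are independent of $\tau$. The proposition does not prevent attacks that use outside knowledge of feature frequencies or overlaps. It says that the hashing itself gives no hint about the names.

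\vspace{0.1in}

\noindent\textbf{Conventions.} We fix constants $0<\kappa<1/2$, $C\geq1$ and $0<\varepsilon\leq1/3$, and assume throughout that
\[
3\leq K\leq D^\kappa,\qquad 2\leq f\leq D^\kappa,\qquad n\leq D^C .
\]
Here $f$ refers to the size of one record. Limits are taken as $D\to\infty$, and implied constants depend only on $\kappa,C,\varepsilon$. For $F\geq1$, put
\begin{equation}\label{eq:nstar}
n^*(F)=\frac1F\Big(\frac DK\Big)^{1+\frac{F-1}{K-1}} .
\end{equation}

\section{C-MinHash-$(\pi,\pi)$: Decoding the Sketches without the Key}

Suppose that an observer holds $n$ sketches and is shown a few records. Can the observer tell whether these are the records behind the first few sketches? Our main result is an all-or-nothing answer.

\begin{theorem}\label{theo:main}
Let $v_1,\dots,v_n$ be independent uniform $f$-subsets of $[D]$, with sketches $Y$. Let $q=\lceil\ln D\rceil\leq n$, let $\tilde v_1,\dots,\tilde v_q$ be fresh uniform $f$-subsets, and define
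\[
\Delta=\TV\big((Y,v_1,\dots,v_q),\,(Y,\tilde v_1,\dots,\tilde v_q)\big).
\]
For MinHash and C-MinHash-$(\sigma,\pi)$, $\Delta\to0$. For C-MinHash-$(\pi,\pi)$,
\[
\Delta\to0\ \text{ if }\ n\leq D^{-\varepsilon}n^*(f),\hspace{0.5in}\Delta\to1\ \text{ if }\ n\geq D^{\varepsilon}n^*(f).
\]
\end{theorem}

Theorem~\ref{theo:main} is deduced in Appendix~\ref{app:main} from two stronger statements, Theorem~\ref{theo:attack} and Theorem~\ref{theo:safe}. We begin with the attack. If one feature wins hash $k$ with value $j$ and hash $k+d$ with value $j'$, then
\begin{equation}\label{eq:true}
\pi^{-1}(j)-\pi^{-1}(j')=d .
\end{equation}
Two different features can produce the same pattern, but this is much rarer. Counting patterns therefore reveals equations of the form (\ref{eq:true}), and Algorithm~\ref{alg:attack} solves them. Give the value $j$ the \emph{weight} $\alpha(j)=\ln\frac{D}{D-j+1}$, and set
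\begin{gather*}
L=\Big\lceil\frac{80C}{\varepsilon}\Big\rceil,\qquad \ell=\Big\lceil\frac{K-1}{L}\Big\rceil,\qquad
\xi_0=\frac{\varepsilon\ln D}{2(f-1)},\qquad \xi_1=\Big(1+\frac{10}L\Big)\frac{\ln(D/K)}{K-1},\qquad \xi=\xi_0+\xi_1,\\
M=\big\lceil(1-e^{-\xi_0})D\big\rceil,\qquad
\mu(j,j',d)=n(K-d)\frac fD\,e^{-(f-1)(\alpha(j)+\alpha(j'))}.
\end{gather*}
A triple $(j,j',d)$ is \emph{eligible} if $j\neq j'$, $1\leq d\leq K-\ell$ and $\alpha(j)+\alpha(j')\leq\xi$.

\begin{algorithm}[h]
\textbf{Input:} The sketches of $n$ unknown records of size $f$.

\vspace{0.05in}
\textbf{Output:} A table $\hat p:[M]\to\mathbb Z_D$.

\vspace{0.05in}
For each eligible triple $(j,j',d)$

\hspace{0.2in}$N(j,j',d)\leftarrow$ the number of sketches with $h_k=j$ and $h_{k+d}=j'$ for some $k\leq K-d$

\hspace{0.2in}If $N(j,j',d)\geq\mu(j,j',d)/2$, accept the equation $\hat p(j)-\hat p(j')=d$

End For

\vspace{0.05in}
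Set $\hat p(1)=0$, propagate along the accepted equations by breadth-first search, and return $\hat p$ on $[M]$. Entries that are not reached are set to $0$.
\caption{Assembling the permutation from the sketches}\label{alg:attack}
\end{algorithm}

The algorithm runs in time polynomial in $D$. For each guess $s\in\mathbb Z_D$ of $s^*=\pi^{-1}(1)$, define the decoder
\begin{equation}\label{eq:dec}
\Dec_s(k,h_k)=\hat p\big(\hat p(h_k)+s+k\big)+s ,
\end{equation}
which gives an output only when both arguments of $\hat p$ lie in $[M]$. With the right guess, the inner look-up finds the shuffled position of the winner. With two permutations this would be the pseudonym $\sigma(i)$, and the attack would end there. With one permutation, a second look-up in the same table returns $i$.

\begin{theorem}\label{theo:attack}
Run Algorithm~\ref{alg:attack} on the C-MinHash-$(\pi,\pi)$ sketches of $n\geq D^\varepsilon n^*(f)$ independent uniform $f$-subsets $v_1,\dots,v_n$. Each of the following holds with probability $1-o(1)$.
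\begin{itemize}
\item[(i)] $\hat p(j)=\pi^{-1}(j)-s^*$ for all $j\leq M$. Hence, on the sketch of any record, every output of $\Dec_{s^*}$ is the winner of the corresponding hash.
\item[(ii)] On average over $v_1,\dots,v_n$, $\Dec_{s^*}$ outputs $\Omega(\min\{f,\ln D\})$ distinct features per record.
\item[(iii)] Let $\mathrm{score}(s)$ be the number of $m\leq q=\lceil\ln D\rceil$ such that $\Dec_s$, applied to the $m$-th sketch, outputs an element of $v_m$. Let $b_0=\lceil2/(1-2\kappa)\rceil$. Then $s^*$ is the only guess with score at least $3b_0$.
\item[(iv)] Suppose that $f=o(\ln D)$, and let $v$ be any fixed record with $|v|\leq D^\kappa$. Then $\Dec_{s^*}$ returns the winner for all but $o(K)$ of the $K$ hashes of $v$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:attack}. Part (iv) shows that short records also expose long ones hashed under the same key. The $D$ guesses cannot be avoided without side information: rotating $\pi$ and all the shuffled records together preserves both their joint law and the sketches, so $s^*$ is uniform given $Y$.

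\section{Anonymity below the Threshold}

The converse makes no assumption on how the records overlap, and allows them to have different sizes. A record of size $F$ uses up a fraction $1/n^*(F)$ of the lifetime of the key.

\begin{theorem}\label{theo:safe}
Let $\gamma=\min\big\{\frac{\varepsilon}{120(C+1)},\frac{1-2\kappa}5\big\}$ and let $D$ be sufficiently large. Consider any database with $|S_m|\geq f$ for all $m$ and
\[
\sum_{m=1}^n\frac1{n^*(|S_m|)}\leq D^{-\varepsilon}.
\]
Then C-MinHash-$(\pi,\pi)$ satisfies $\mathcal L(U)\leq D^{-\gamma}$ for every set $U$ of at most $fD^\gamma$ columns.
\end{theorem}

The observer may know the whole overlap pattern and have unlimited computing power. Since the bound concerns the names in $U$ jointly, it also covers an observer who is told some of them and tries to learn the others.

\vspace{0.1in}

The proof is in Appendix~\ref{app:safe}. The following heuristic explains the exponent. Let $y=(K/D)^{1/(K-1)}$. This is roughly the smallest $y$ for which $\pi$ has $K-1$ consecutive entries among its $yD$ largest values. An entry of such a stretch can appear in a sketch only if the other $f-1$ features also land on values that large. The stretch is therefore first seen when $n(fK/D)y^{f-1}\approx1$, that is, when $n\approx n^*(f)$. Until then, we can cut the table of $\pi$ at such stretches and reorder the pieces without changing any sketch. We show that a bounded number of cuts is enough to move one name to almost any other.

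\begin{table}[h]
\centering
\caption{Formula (\ref{eq:nstar}) for $D=2^{30}$ and $K=1024$. The theorems are asymptotic, so these values indicate scale only.\vspace{0.05in}}\label{tab}
\begin{tabular}{c|ccccc}
\toprule
$f$&16&128&512&1024&2048\\\midrule
$n^*(f)$&$8.0\times10^4$&$4.6\times10^4$&$2.1\times10^6$&$1.1\times10^9$&$5.7\times10^{14}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} illustrates the role of the ratio $f/K$. If $f/K\to0$, then $n^*=D^{1+o(1)}/(fK)$, so the key fails essentially as soon as the hashing has read every entry of $\pi$. If $f/K\to\infty$, Theorem~\ref{theo:safe} applies to every database of polynomial size.

\section{Conclusion}

Using one permutation twice in C-MinHash has a cost that accuracy experiments do not show. With an independent initial permutation, the names of the features stay hidden for any number of records. With a single permutation, they stay hidden up to about $n^*$ records, and beyond that point the sketches of random records contain their own decoder. When the key is meant to be secret and many records have $O(K)$ features, the second permutation should be kept.

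\vspace{0.1in}

\noindent Our guarantee holds for all databases, while the attack is proved for uniformly random records. This determines the worst-case threshold up to a factor $D^{o(1)}$. We have not determined that factor, and databases with very uneven feature frequencies may withstand more records.

\newpage
\appendix

\section{Proof of Theorem~\ref{theo:attack}}\label{app:attack}

Write $B=D/K\geq\sqrt D$ and $\phi=(f-1)/(K-1)$. From $D^C\geq n^*(f)\geq B^\phi$ we get $\phi\leq2C$, so $f=O(K)$. Since $K-d\geq\ell\geq K/(2L)$ and $B^{10\phi/L}\leq D^{\varepsilon/4}$, every eligible triple satisfies
\begin{equation}\label{eq:mu}
\mu(j,j',d)\geq\frac{nfK}{2LD}\,B^{-(1+10/L)\phi}D^{-\varepsilon/2}\geq\frac{D^{\varepsilon/4}}{2L}.
\end{equation}
There is also a constant $c>0$ such that, for large $D$,
\begin{equation}\label{eq:room}
De^{-\xi}\geq D^c fK .
\end{equation}
To check this, note that $\xi=O(1)$ if $f\geq\ln D$, that $\xi\leq\frac16\ln D+O(1)$ if $f<\ln D\leq K$, and that $\xi\leq\frac34\ln D$ in the remaining case $f,K<\ln D$.

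Given $\pi$, the shuffled records $A_m=\pi(v_m)$ are independent uniform $f$-subsets.

\begin{lemma}\label{lem:detect}
With probability $1-o(1)$, an eligible triple is accepted if and only if it satisfies (\ref{eq:true}).
\end{lemma}

\begin{proof}
For an eligible triple, let $y=e^{-\alpha(j)}$, $y'=e^{-\alpha(j')}$ and
\[
W=\{a:\pi(a)>j,\ \pi(a-d)>j'\}.
\]
Put $\zeta=D^{-c/3}/f$. By (\ref{eq:room}), $\zeta^2Dyy'=\Omega(D^{c/3})$. We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:W}
|W|=(1+O(\zeta))Dyy'\quad\text{for all eligible triples.}
\end{equation}
Generate $\pi$ by ranking independent uniform variables $V_a\in(0,1)$ in decreasing order. Then $\{a:\pi(a)>j\}$ indexes the $Dy-1$ smallest of them. By the Chernoff bound, this set lies between the two sets $\{a:V_a\leq(1\pm\zeta)y\}$, except with probability $e^{-\Omega(D^{c/3})}$. The same holds for $j'$. So $W$ lies between the two sets
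\[
W^\pm=\{a:V_a\leq(1\pm\zeta)y,\ V_{a-d}\leq(1\pm\zeta)y'\},
\]
whose expected sizes are $(1+O(\zeta))Dyy'$. Split $\mathbb Z_D$ into three classes so that no two elements of a class differ by $d$. Within a class, the events $a\in W^+$ are independent, and so are the events $a\in W^-$. By Bernstein's inequality, a deviation of $\zeta Dyy'$ in a class has probability $e^{-\Omega(D^{c/3})}$. A union bound over at most $D^3$ triples gives (\ref{eq:W}).

Fix $\pi$ satisfying (\ref{eq:W}), and let $z=\pi^{-1}(j)$, $z'=\pi^{-1}(j')$. For one shuffled record $A$, let $\mathcal E_k$ be the event $\{h_k=j,\ h_{k+d}=j'\}$. It requires that $A$ contain $z+k$ and $z'+k+d$, and that its other elements lie in $k+W$.

\vspace{0.05in}
\textbf{Case 1) $z=z'+d$.} The two required elements coincide, and the requirement is also sufficient. Since $f\zeta\to0$ and $f^2/|W|\to0$,
\[
P[\mathcal E_k]=\binom{|W|}{f-1}\Big/\binom Df=(1+o(1))\frac fD(yy')^{f-1}.
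\]
Given $\mathcal E_k$, the other $f-1$ elements are uniform in $k+W$. Another event $\mathcal E_l$ needs $z+l\in A$, so the conditional probability that one occurs is at most $fK/|W|=o(1)$. Hence $N(j,j',d)$ is binomial with mean $(1+o(1))\mu(j,j',d)$.

\vspace{0.05in}
\textbf{Case 2) $z\neq z'+d$.} Now $P[\mathcal E_k]\leq\binom{|W|}{f-2}/\binom Df$, which is smaller by the factor $(f-1)/(|W|-f+2)=o(1)$. Hence $N(j,j',d)$ is binomial with mean $o(\mu(j,j',d))$.

\vspace{0.05in}
In both cases, the Chernoff bound and (\ref{eq:mu}) give error probability $e^{-\Omega(D^{\varepsilon/4})}$. A union bound finishes the proof.
\end{proof}

Give position $z$ the weight $\alpha_z=\alpha(\pi(z))$. Let $G$ be the graph on positions that joins $z$ and $z+d$ whenever $1\leq d\leq K-\ell$ and $\alpha_z+\alpha_{z+d}\leq\xi$. The \emph{span} of this edge is the arc $[z,z+d]$. By Lemma~\ref{lem:detect}, the accepted equations correspond exactly to the edges of $G$.

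\begin{lemma}\label{lem:connect}
With probability $1-o(1)$, all positions of weight at most $\xi_0$ lie in one component of $G$.
\end{lemma}

\begin{proof}
At most $De^{-t}$ values have weight at least $t$. So for distinct positions $z_i$ and thresholds $t_i\geq0$, revealing the values in decreasing order of $t_i$ gives
\begin{equation}\label{eq:neg}
P[\alpha_{z_i}\geq t_i\text{ for all }i]\leq e^{-\sum_it_i}.
\end{equation}

\textbf{Step 1) Every short arc is spanned.} Fix $a$, and put $K'=K+1-2\ell\geq(1-2/L)(K-1)$. For $i\in[K']$, let $X_i=\alpha_{a+1-i}$ and $X'_i=\alpha_{a+\ell-1+i}$. If $i+j\leq K'+1$, the positions of $X_i$ and $X'_j$ are at distance at most $K-\ell$ and enclose $[a,a+\ell]$. Call $a$ \emph{bad} if $X_i+X'_j>\xi_1$ for all such $i,j$.

Let $m_i=\min\{\xi_1,X_1,\dots,X_i\}$ and $\lambda_i=\lfloor Lm_i/\xi_1\rfloor$. If $a$ is bad, then for every $i\in[K']$,
\begin{equation}\label{eq:stair}
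X_i\geq\lambda_i\xi_1/L,\qquad X'_{K'+1-i}\geq\xi_1-m_i\geq\max\{0,L-1-\lambda_i\}\,\xi_1/L .
\end{equation}
The two thresholds add up to at least $(1-1/L)\xi_1$.

Split $[K']$ into at most $L^2$ intervals of length at most $\lceil K'/L^2\rceil$. The sequence $\lambda_i\in\{0,\dots,L\}$ is non-increasing, so it is non-constant on at most $L$ intervals. These have total length at most $2K'/L$; there are none if $K'\leq L^2$. For each interval, record either the constant value of $\lambda$ or the fact that it is not constant. There are at most $(L+2)^{L^2}$ possible patterns. For each pattern, apply (\ref{eq:neg}) to the inequalities (\ref{eq:stair}) on the constant intervals. We obtain
\[
P[a\text{ is bad}]\leq(L+2)^{L^2}e^{-(1-2/L)(1-1/L)K'\xi_1}=O\big(B^{-(1-5/L)(1+10/L)}\big)=o(1/B).
\]
The arcs $[a,a+\ell]$ with $a=0,\ell,\dots,(\lceil D/\ell\rceil-1)\ell$ cover the circle, and there are $O(B)$ of them. So with probability $1-o(1)$, each lies in the span of an edge $e_a$ whose endpoints have total weight at most $\xi_1$.

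\vspace{0.05in}
\textbf{Step 2) Edges whose spans meet are connected.} This is clear if they share an endpoint. Otherwise, order the four endpoints as $z_1<z_2<z_3<z_4$ along the union of the spans. Then $z_1,z_2$ are the two left endpoints and $z_3,z_4$ are the two right endpoints. Each of these pairs is at distance at most $K-\ell$. The four weights add up to at most $2\xi$, so one of the pairs is an edge of $G$, and it connects the two given edges.

\vspace{0.05in}
By Step 2, all edges $e_a$ lie in one component. A position $z$ with $\alpha_z\leq\xi_0$ lies in the span of some $e_a$. It is either an endpoint of $e_a$, or adjacent to one, because $\xi_0+\xi_1=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:attack}]
\textbf{Part (i).} Every $j\leq M$ has $\alpha(j)\leq\xi_0$, so the two lemmas give $\hat p=\pi^{-1}-s^*$ on $[M]$. If $i$ wins hash $k$, then $\pi^{-1}(h_k)+k=\pi(i)$. Thus, whenever there is an output,
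\begin{equation}\label{eq:wrong}
\Dec_{s^*+t}(k,h_k)=\pi^{-1}(\pi(i)+t)+t .
\end{equation}
For $t=0$, the output is $i$, and it is given exactly when $h_k\leq M$ and $\pi(i)\leq M$.

\vspace{0.05in}
\textbf{Part (ii).} Let $\Lambda=fM/D=\Omega(\min\{f,\ln D\})$. For large $D$ we have $\xi_0\geq1/(f-1)$, so $M\geq D/f$ and $\Lambda\geq1$. Put $M_0=\lfloor D/(2f)\rfloor$ and
\[
\mathcal A=\{a\in[M]:\pi(a-k)\leq M_0\text{ for some }k\in[K]\}.
\]
Each $a\in[M]$ belongs to $\mathcal A$ with probability at least $1-(1-M_0/D)^K=\Omega(1)$. For two points at circular distance at least $K$, these events are non-positively correlated, since values are drawn without replacement. So $Var|\mathcal A|\leq2KM=o(M^2)$, and $|\mathcal A|=\Omega(M)$ with probability $1-o(1)$. Fix such a $\pi$.

Let $R_m$ be the number of $a\in A_m\cap[M]$ that win some hash with a value at most $M$. Take $a\in\mathcal A$ and $k$ with $\pi(a-k)\leq M_0$. Then $a$ is counted if $a\in A_m$ and no other $a'\in A_m$ has $\pi(a'-k)\leq M_0$. This has probability at least $\frac fD\big(1-\frac{(f-1)M_0}{D-1}\big)\geq\frac f{2D}$. Therefore
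\[
\E R_m=\Omega(\Lambda),\qquad \E R_m^2\leq\E|A_m\cap[M]|^2\leq\Lambda+\Lambda^2\leq2\Lambda^2 .
\]
The $R_m$ are independent and $n\to\infty$, so Chebyshev's inequality and (i) give the claim.

\vspace{0.05in}
\textbf{Part (iii).} The same moments give $P[R_m\geq1]\geq(\E R_m)^2/\E R_m^2=\Omega(1)$. So $\mathrm{score}(s^*)\to\infty$ in probability.

For the wrong guesses, condition on $v_1,\dots,v_q$, which are disjoint with probability $1-O(q^2f^2/D)$. Suppose that (i) holds and $\mathrm{score}(s^*+t)\geq3b_0$ for some $t\neq0$. By (\ref{eq:wrong}), $3b_0$ of these records contain elements $i,i'$ with
\[
\pi(i'-t)=\pi(i)+t .
\]
View each such equation as an arrow from $i$ to $i'-t$. The arrows have distinct tails and distinct heads, and none is a loop because $t\neq0$. Each arrow meets at most two others, so $b_0$ of them are vertex-disjoint. For a fixed $t$ there are at most $qf^2$ possible arrows, and $b_0$ given disjoint arrows satisfy their equations with probability at most $(D-2b_0)^{-b_0}$. The total probability is at most $D\big(qf^2/(D-2b_0)\big)^{b_0}=o(1)$.

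\vspace{0.05in}
\textbf{Part (iv).} Here $\xi_0\to\infty$, so $M=(1-o(1))D$. Fix $k$. With probability at least $1-|v|^2/D$, the set $\pi(v)-k$ is disjoint from $v$. Given such a restriction $\pi|_v$, the values $\pi(\pi(i)-k)$, $i\in v$, are drawn uniformly without replacement from $[D]\setminus\pi(v)$. The winner is then uniform on $v$, and $h_k>M$ has probability at most $(D-M)/(D-|v|)$. Also $P[\pi(i)>M]=1-M/D$ for each $i\in v$. Hence hash $k$ is decoded with probability $1-o(1)$, uniformly in $k$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{theo:safe}}\label{app:safe}

Put $\sigma=\pi\tau$. Then $\sigma$ and $\pi$ are independent and uniform, and
\[
Y_{m,k}=\min_{i\in S_m}\pi(\sigma(i)-k),\qquad\tau=\pi^{-1}\sigma .
\]
Let $r=|U|$. Set $Q=\lceil(C+3)(D/f)\ln D\rceil$ if this is at most $D/2$, and $Q=D$ otherwise. In both cases,
\begin{equation}\label{eq:Q}
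rQ/D=O(D^\gamma\ln D).
\end{equation}
Let $\bar Y$ be $Y$ with every entry above $Q$ replaced by $Q+1$. Then $P[\bar Y\neq Y]\leq nK(1-Q/D)^f\leq D^{-2}$. Note that $\bar Y$ is determined by $\sigma$ and the positions of the values $1,\dots,Q$.

We replace the names in $U$ one at a time. Fix $u\in U$, and let $O=(\bar Y,\tau|_{U\setminus\{u\}})$, which is a function of $(\sigma,\pi)$. For $z\neq z'$ and $b\neq b'$, let $P_{z,z'}$ be the law of $(\sigma,\pi)$ conditioned on
\[
\sigma(u)=b,\qquad\pi(z)=b,\qquad\pi(z')=b' .
\]
Column $u$ has name $z$ under $P_{z,z'}$ and name $z'$ under $P_{z',z}$. Let $\delta(z,z',b,b')$ be the total variation distance between the laws of $O$ under these two measures.

\begin{lemma}\label{lem:rename}
For all $b\neq b'$, the average of $\delta(z,z',b,b')$ over $z\neq z'$ is at most $D^{-3\gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:safe}, given Lemma~\ref{lem:rename}]
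Let $z=\tau(u)$, choose $z'$ uniformly from $[D]\setminus\{z\}$, and put $b=\pi(z)$, $b'=\pi(z')$. Then $(z,z')$ and $(b,b')$ are independent uniform pairs of distinct elements, and the conditional law of $(\sigma,\pi)$ is $P_{z,z'}$. Exchanging the roles of $z$ and $z'$ gives $\TV((O,z),(O,z'))\leq\E\delta$. Replacing $z'$ by a fresh uniform element $\tilde z$ of $[D]$ costs at most $1/D$.

Suppose that $b,b'>Q$. Exchanging the values of $\pi$ at $z$ and $z'$ maps $P_{z,z'}$ to $P_{z',z}$ and preserves $\bar Y$. It changes $O$ only if $b'\in\sigma(U\setminus\{u\})$, so $\delta\leq r/(D-1)$. The remaining pairs $(b,b')$ have probability at most $2Q/D$, and for them we use the lemma. Thus
\[
\TV\big((O,\tau(u)),(O,\tilde z)\big)\leq\eta,\qquad\text{where }\ \eta=\frac1D+\frac r{D-1}+\frac{2Q}DD^{-3\gamma}.
\]
Applying this to each $u\in U$ in turn, $(\bar Y,\tau|_U)$ is within $r\eta$ of $\bar Y$ together with $r$ fresh uniform elements. So it is within $2r\eta$ of the product of its marginals. By (\ref{eq:Q}) and the choice of $\gamma$,
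\[
\mathcal L(U)\leq2r\eta+2D^{-2}=O\big(D^{2\kappa+2\gamma-1}+D^{-2\gamma}\ln D\big),
\]
which is at most $D^{-\gamma}$ for large $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rename}]
Let $t$ be the least odd integer with $t\geq1/\gamma$; it is a constant. Define
\[
w=\lceil D^{1-5\gamma}\rceil,\quad g=4t(K-1),\quad\beta=KD^{13\gamma-1},\quad y_0=\beta^{1/(K-1)},\quad H=\lceil y_0D\rceil+g+2,\quad y=\frac H{D-2}.
\]
Note that $w\geq K$. The $H$ largest values, and the positions that hold them, are called \emph{high}. We have $y_0\geq D^{-1/2}$, and $y_0=\Omega(1)$ if $K>\ln D$. So $K^2/(y_0D)\to0$. Since $y=y_0(1+O(K/(y_0D)))$, for large $D$
\begin{equation}\label{eq:y}
y^{K-1}\leq2\beta\leq D^{-1/4}.
\end{equation}
Let $\mathcal W$ be the union of the two \emph{windows} $z+[-8tw,8tw]$ and $z'+[-8tw,8tw]$. We assume that the windows are disjoint and do not contain $b$. This excludes a fraction $O(D^{-5\gamma})$ of the pairs $(z,z')$.

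\vspace{0.05in}
\textbf{Step 1) A random rearrangement that exchanges $z$ and $z'$.} Set $s_0=s_t=s_{2t}=0$. Independently choose the other $s_i$, $0<i<2t$, uniformly from $[w]$, and choose $x_i$, $1\leq i\leq2t$, uniformly from $(8(i-t)-4)w+[w]$. Put
\[
x'_i=x_i+s_{i-1}+s_i .
\]
Cut the circle just before each of the $4t$ positions $z+x_i$ and $z'+x'_i$. This gives two outer pieces and, for $0<i<2t$, the pieces
\[
I_i=z+[x_i,x_{i+1}),\qquad I'_i=z'+[x'_i,x'_{i+1}).
\]
Define $\rho$ as follows. It fixes the outer pieces. It adds $s_i$ to the offsets of $I_i$ and subtracts $s_i$ from the offsets of $I'_i$, where offsets are measured from the center of the window. If $i$ is odd, it also sends each of these two pieces to the other window. Regard the outer pieces as having indices $0$ and $2t$. The identities
\[
x_i+s_{i-1}=x'_i-s_i,\qquad x'_i-s_{i-1}=x_i+s_i
\]
say that the image of $I_{i-1}$ is followed immediately by that of $I'_i$, and the image of $I'_{i-1}$ by that of $I_i$. So $\rho$ is a permutation of $\mathbb Z_D$ that translates each piece. The new cuts with index $i$ have offsets $x_i+s_{i-1}$ and $x_i+s_i$, one in each window. Since $z\in I_t$, $z'\in I'_t$, $t$ is odd and $s_t=0$, the map $\rho$ exchanges $z$ and $z'$.

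Every old or new cut with index $i$ has its offset in $(8(i-t)-4)w+[3w]$, so every piece has length at least $w$. Call the $K-1$ positions before a cut its \emph{gap}. Let $T$ and $T'=\rho(T)$ be the unions of the old and of the new gaps. Each has $g$ elements and avoids $z,z'$. The positions $b-1,\dots,b-K$ avoid $T\cup T'\cup\{z,z'\}$. Both $\rho$ and the map $a\mapsto\rho(a-1)+1$ are the identity outside $\mathcal W$.

Now draw the cuts, and then draw $(\sigma,\pi)$ from $P_{z,z'}$ conditioned on all of $T$ being high. Set
\[
\pi'=\pi\rho^{-1},\qquad\sigma'(i)=\rho(\sigma(i)-1)+1 .
\]
Given the cuts, $(\sigma',\pi')$ has law $P_{z',z}$ conditioned on all of $T'$ being high. Step 2 shows that the conditioning is almost invisible once the cuts are forgotten. Steps 3 and 4 show that $O(\sigma,\pi)$ and $O(\sigma',\pi')$ have almost the same law.

\vspace{0.05in}
\textbf{Step 2) The conditioning is almost invisible.} Let $H'\geq H-2$ be the number of high values other than $b,b'$. Under $P_{z,z'}$, any $j$ given positions other than $z,z'$ are all high with probability $\nu_j=\prod_{i=0}^{j-1}\frac{H'-i}{D-2-i}$. Let $Z$ be the density of our pair $(\sigma,\pi)$ with respect to $P_{z,z'}$. Take two independent choices of the cuts, with gap sets $T_1,T_2$, and let $\omega=|T_1\cap T_2|$. The factors of $\nu_j$ decrease, and the first $g$ of them are at least $y_0$. Therefore
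\[
\E_{P_{z,z'}}Z^2=\E\frac{\nu_{2g-\omega}}{\nu_g^2}\leq\E\frac{\nu_{g-\omega}}{\nu_g}\leq\E\,y_0^{-\omega}.
\]
Gaps can overlap only if they have the same index and window. Call a cut \emph{repeated} if its two locations differ by less than $K$. Each repeated cut contributes at most $K-1$ to $\omega$, and the others contribute nothing. Summing over all sets $\mathcal I$ of cuts,
\begin{equation}\label{eq:chi}
\E_{P_{z,z'}}Z^2\leq\sum_{\mathcal I}\beta^{-|\mathcal I|}\,P[\text{all cuts in $\mathcal I$ are repeated}].
\end{equation}

The cuts with $i\leq t$ are independent of those with $i>t$. In each half, the $2t$ offsets are linear forms in $2t-1$ independent variables, each uniform on $w$ integers. The offsets determine the variables, so they satisfy exactly one linear relation up to scaling. This relation is $\sum_i(-1)^i(x'_i-x_i)=0$, summed over the half, and it involves every offset. Hence any $j<2t$ of the forms are linearly independent. They take prescribed values with probability at most $w^{-j}$: choose $j$ variables with a non-singular minor, and condition on the rest.

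Thus $j<2t$ given cuts in one half are all repeated with probability at most $(2K/w)^j$. All $2t$ are repeated with probability at most $(2K/w)^{2t-1}$. With $\theta=2K/(\beta w)\leq2D^{-8\gamma}$, inequality (\ref{eq:chi}) gives
\[
\E_{P_{z,z'}}Z^2\leq\big((1+\theta)^{2t}+w\theta^{2t}\big)^2=1+O(D^{-8\gamma}).
\]
By the Cauchy--Schwarz inequality, the law of $(\sigma,\pi)$ is within $O(D^{-4\gamma})$ of $P_{z,z'}$.

The new offsets also determine the variables. Their relation in each half is $\sum_i\big((x_i+s_i)-(x_i+s_{i-1})\big)=0$, which again involves every offset. By the same argument, the law of $(\sigma',\pi')$ is within $O(D^{-4\gamma})$ of $P_{z',z}$.

\vspace{0.05in}
\textbf{Step 3) The sketches do not change.} Fix a column $i$ and $k\in[K]$, and let $a=\sigma(i)$, $a'=\sigma'(i)$. If $a-k$ lies in the same piece as $a-1$, then $a'-k=\rho(a-k)$. Otherwise $a-k$ lies in the gap before that piece, and $a'-k$ lies in the gap before its image. So either $a-k\in T$ and $a'-k\in T'$, or neither holds and $\pi(a-k)=\pi'(a'-k)$. It follows that the two lists of sketches agree, unless some minimum is attained in $T$ under $(\sigma,\pi)$ or in $T'$ under $(\sigma',\pi')$. We bound the first event; the same bound holds for the second.

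Fix the cuts and a set $S$ of the database, with $|S|=F$. Column $u$ never reads a gap, and $|T+[K]|\leq8tK$. So the probability that any column of $S$ reads a gap is $O(FK/D)$.

For a second bound, fix $k$ and $i\in S\setminus\{u\}$. If $i$ wins at a position in $T$, then all of $\sigma(S)-k$ is high. Given $\pi$, the probability that $\sigma(i)-k\in T$ is at most $g/(D-1)$. Each further column other than $u$ then lands on a high position with conditional probability at most $y$. If $u\in S$, its position $b-k$ is high with probability at most $y$ over the choice of $\pi$. These requirements therefore have probability at most $gy^{F-1}/(D-1)$. Given $\sigma$ and the set of high positions, the high values outside $z,z'$ are in uniformly random order. So $i$ then wins with probability at most $1/\max\{1,F-2\}\leq3/F$. Summing over $i$ and $k$, and combining the two bounds, the failure probability for $S$ is
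\begin{equation}\label{eq:fail}
O\Big(\frac KD\min\big\{F,\,Ky^{F-1}\big\}\Big).
\end{equation}

Let $B=D/K$ and $\phi=(F-1)/(K-1)$, so that $1/n^*(F)=(K/D)FB^{-\phi}$. There are three cases.
\begin{itemize}
\item If $\phi\leq1/\ln B$, then $F\leq eFB^{-\phi}$, and (\ref{eq:fail}) is $O(1/n^*(F))$.
\item If $1/\ln B<\phi\leq4(C+1)$, then $K\leq F\ln B$. By (\ref{eq:y}), $y^{F-1}\leq D^{14\gamma\phi}B^{-\phi}\leq D^{\varepsilon/2}B^{-\phi}$. So (\ref{eq:fail}) is $O(D^{\varepsilon/2}\ln D/n^*(F))$.
\item If $\phi>4(C+1)$, then (\ref{eq:y}) shows that (\ref{eq:fail}) is $O(D^{-C-1})$.
\end{itemize}
Summing over the database, the two lists of sketches differ with probability $O(D^{-\varepsilon/2}\ln D)=O(D^{-4\gamma})$.

\vspace{0.05in}
\textbf{Step 4) The other names keep their law.} Let $\tau'=\pi'^{-1}\sigma'=\rho\pi^{-1}\sigma'$, and put
\[
\mathcal S=\pi^{-1}([Q])\cup T\cup\{z,z'\},\qquad\mathcal V=\pi(\mathcal S).
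\]
A position outside $T\cup\{z,z'\}$ holds a value in $[Q]$ with probability at most $Q/(D-2-g)$. Also, $|\mathcal V\setminus[Q]|\leq g+2$, and the average of $|[Q]\cap\mathcal W|$ over $z,z'$ is $O(wQ/D)$. Hence, averaging over $z,z'$ as well,
\begin{equation}\label{eq:few}
\frac rD\,\E\big[|\mathcal S\cap\mathcal W|+|\mathcal V\cap\mathcal W|\big]=O\Big(\frac{rK}D+\frac{rQ}D\cdot\frac wD\Big)=O(D^{-4\gamma}\ln D).
\end{equation}

Call a column $i\in U\setminus\{u\}$ \emph{disturbed} if $\sigma(i)$ or $\sigma'(i)$ lies in $\mathcal V\cap\mathcal W$, or if $\tau(i)\in\mathcal S\cap\mathcal W$. Given the cuts and $\pi$, each of $\sigma(i)$, $\sigma'(i)$ and $\tau(i)$ is uniform on $D-1$ elements. By (\ref{eq:few}), the probability that some column is disturbed is $O(D^{-4\gamma}\ln D)$.

Now condition on the cuts, $\sigma$, $\mathcal S$ and $\pi|_{\mathcal S}$. This determines both truncated lists of sketches, and it determines which columns are disturbed. The rest of $\pi$ is a uniform bijection from $\mathcal S^c$ to $\mathcal V^c$. Suppose that no column is disturbed. Then each $i\in U\setminus\{u\}$ is of one of two kinds.
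\begin{itemize}
\item $\sigma(i)=\sigma'(i)\in\mathcal V$. Then $\tau(i)\in\mathcal S\setminus\mathcal W$, so $\tau'(i)=\rho(\tau(i))=\tau(i)$.
\item $\sigma(i),\sigma'(i)\notin\mathcal V$. The names of these columns form a uniform tuple of distinct elements of $\mathcal S^c$ under $\tau$, and of $\rho(\mathcal S^c)$ under $\tau'$.
\end{itemize}
The second kind can occur only if $Q\leq D/2$. In that case $\mathcal S^c$ and $\rho(\mathcal S^c)$ have the same size, which is at least $D/3$, and $|\mathcal S^c\setminus\rho(\mathcal S^c)|\leq|\mathcal S\cap\mathcal W|$. So the laws of the two tuples differ by at most $3r|\mathcal S\cap\mathcal W|/D$. By (\ref{eq:few}) and Step 3, the laws of $O(\sigma,\pi)$ and $O(\sigma',\pi')$ differ on average by $O(D^{-4\gamma}\ln D)$.

\vspace{0.05in}
Adding the two errors from Step 2 and the excluded pairs $(z,z')$, the average of $\delta$ is $O(D^{-4\gamma}\ln D)$. This is at most $D^{-3\gamma}$ for large $D$.
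\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

\begin{proof}
Generate the records as $v_m=\tau(S_m)$, where the $S_m$ are independent uniform $f$-subsets and $\tau$ is an independent uniform permutation. Condition on the $S_m$, and let $U=S_1\cup\dots\cup S_q$, so that $|U|\leq fD^\gamma$. For MinHash and C-MinHash-$(\sigma,\pi)$, Proposition~\ref{prop:two} gives $\mathcal L(U)=0$. For C-MinHash-$(\pi,\pi)$ with $n\leq D^{-\varepsilon}n^*(f)$, Theorem~\ref{theo:safe} gives $\mathcal L(U)\leq D^{-\gamma}$. At this cost we may replace $v_1,\dots,v_q$ by $\tilde\tau(S_1),\dots,\tilde\tau(S_q)$, keeping $Y$.

With probability $1-O(q^2f^2/D)$, the sets $S_1,\dots,S_q$ are disjoint. The new tuple is then uniform among tuples of disjoint $f$-subsets and independent of $Y$. Its law is within $O(q^2f^2/D)$ of that of $\tilde v_1,\dots,\tilde v_q$. Hence $\Delta\to0$.

Now consider C-MinHash-$(\pi,\pi)$ with $n\geq D^\varepsilon n^*(f)$. Run Algorithm~\ref{alg:attack} on $Y$, and test whether some guess has score at least $3b_0$ on the $q$ records presented. By Theorem~\ref{theo:attack}(iii), the true records pass with probability $1-o(1)$. Fresh records are independent of the decoders, and each decoder outputs at most $K$ features per sketch. So fresh records pass with probability at most $D(qKf/D)^{3b_0}=o(1)$. Hence $\Delta\to1$.
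\end{proof}

\end{document}
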